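# A Perfect Sampler for the Q-Ising with Nearly Linear Running Time for Every Noisy Image

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone coupling from the past for the posterior of grey-scale image restoration, with a Q-Ising prior and a Gaussian data term. Yamamoto, Kijima and Matsui proved that this sampler is fast when the interaction $\beta$ is small, or is dominated by the weight $\alpha$ of the data. We show that the noise in the observation makes such conditions unnecessary. Let the true image on $n$ pixels be arbitrary, and let its pixels be corrupted independently by any uniformly non-degenerate noise, discrete or continuous. Then, for all fixed $Q$, $\alpha$ and $\beta$, the expected running time is $n^{1+o(1)}$. The main step is exponential decay of the boundary influence, uniformly in the image and in the couplings. Such decay was known for the two-state model in a homogeneous Gaussian field, by proofs that use the symmetries of the lattice. We use no symmetry. Instead, we turn a large surface tension into a flow in the plane and show that this flow cannot exist.

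## 1 Introduction

A Gibbs sampler run for a prescribed number of steps gives only an approximate sample. For monotone chains, the *coupling from the past* (CFTP) of Propp and Wilson [15] stops by itself and returns an exact sample. What remains to be understood is its running time.

We consider this question for Bayesian image restoration, which goes back to Geman and Geman [10]. Let $G=(V,E)$ be a subgraph of the square lattice $\mathbb Z^2$ with $n$ vertices, and write $[Q]=\{1,\dots,Q\}$. Given an observation $y\in\mathbb R^V$, the Q-Ising posterior on $[Q]^V$ is

$$
\pi_y(x)\propto\exp\Big(-\alpha\sum_{v\in V}(x_v-y_v)^2-\beta\sum_{uv\in E}(x_u-x_v)^2\Big).\tag{1}
$$

Gibbs [11] studied its Gibbs sampler for $Q=2$. Yamamoto, Kijima and Matsui [19] gave a monotone CFTP algorithm for every $Q$. For $y\in[Q]^V$, they proved expected running time $O(n\log n)$ if $\beta$ is below a threshold of order $Q^{-2}$, or if $\alpha\ge 8Q^2\beta+3\ln(Q/2)$.

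In both regimes the prior is a small perturbation. Some restriction is necessary for a worst-case observation. For $Q=2$ and $y\equiv3/2$, (1) is the zero-field Ising model, which mixes exponentially slowly in $\sqrt n$ on a square when $\beta$ is large [18]. An actual observation, however, is an arbitrary picture *with noise added*. We prove that this alone makes the sampler fast. The statement is a smoothed analysis in the sense of Spielman and Teng [17].

Call a real random variable $Y$ *$(\varepsilon,p)$-spread* if $\mathbb P(Y\le a)\ge p$ and $\mathbb P(Y\ge a+\varepsilon)\ge p$ for some $a$. Throughout, we fix $Q\ge2$ and $\alpha,\beta,\varepsilon,p>0$. Positive constants $C,c$ depend only on these parameters, unless stated otherwise.

**Theorem 1.1 (running time).** *Let $G$ be any subgraph of $\mathbb Z^2$ with $n\ge3$ vertices, and let the $y_v$ be independent and $(\varepsilon,p)$-spread. The monotone CFTP algorithm outputs an exact sample from $\pi_y$. Its expected number of updates, averaged over $y$ and the random choices of the algorithm, is at most*

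$$n\exp\big(C\sqrt{\ln n\,\ln\ln n}\big)=n^{1+o(1)}.$$

**Theorem 1.2 (boundary influence).** *In the same setting, let $\Lambda_L(v)=v+\{-L,\dots,L\}^2$. Let $d_{\Lambda_L(v)}(v)$ be the difference between the posterior means of $x_v$ when all pixels outside $\Lambda_L(v)$ are fixed to $Q$ and to $1$. Then*

$$\mathbb E\,d_{\Lambda_L(v)}(v)\le Ce^{-cL}\qquad\text{for all }v\in V,\ L\ge1.$$

*Both theorems remain true if each edge has its own coupling $\beta_{uv}\in[0,\beta]$.*

The $y_v$ need not be identically distributed. For example, $y$ may be any image plus Gaussian noise of any fixed positive variance. It may also be any image in $[Q]^V$ passed through a vertex-independent channel on $[Q]$ with positive entries. The image need not come from the prior, and $\alpha$ need not match the noise.

**Remark 1.** *The closest earlier results concern the random field Ising model. Aizenman and Wehr [4] proved uniqueness of its Gibbs state in the plane, and Aizenman and Peled [3] proved power-law decay. Ding and Xia [7] and Aizenman, Harel and Peled [2] proved exponential decay for constant couplings and i.i.d. Gaussian fields. At positive temperature, this is the case of Theorem 1.2 with $Q=2$, the full lattice, a constant image and Gaussian noise. Their arguments use lattice symmetries, which a general image destroys. They also use that two disagreeing spins take the two extreme values, which fails for $Q\ge3$.*

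*For general systems without translation invariance, Dario, Harel and Peled [6] bound the spatially averaged influence by $O((\ln\ln L)^{-1/4})$, for Gaussian disorder. Efficient samplers are known for strong random fields [12], and under spatial mixing hypotheses [9]. The bound $n^{1+o(1)}$ in [9] assumes strong spatial mixing.*

**Remark 2.** *The bound of Theorem 1.1 cannot be replaced by $O(n\log n)$. For large $\beta$, the random field Ising model already needs more than polylogarithmically many sweeps [9, Proposition 6.1]. Our constants come from a compactness argument and are not explicit. For $Q=2$, every positive vertex-independent likelihood gives a posterior of the form (1). For $Q\ge3$ we use the strict convexity of the data term, and we do not treat arbitrary likelihoods.*

Sections 2 and 3 describe the sampler and collect estimates valid for every observation. Section 4 is the core of the paper. It shows that the expected surface tension of an annulus is bounded at all scales. Otherwise, max-flow min-cut duality would give non-zero flows in a scaling limit. A martingale estimate shows that these flows can only use directions in which small rectangles are crossed by disagreements with probability tending to one. We show that there is at most one such direction at almost every point, and that one direction cannot support a flow. Section 5 deduces the two theorems.

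## 2 The probability model and the Markov chain

### 2.1 The probability model

A *system* consists of couplings $\beta_{uv}\in[0,\beta]$ on the edges of $\mathbb Z^2$ and independent $(2\alpha\varepsilon,p)$-spread fields $h_v$. Its Hamiltonian is

$$H(x)=\sum_v(\alpha x_v^2-h_vx_v)+\sum_{uv}\beta_{uv}(x_u-x_v)^2 .$$

We recover (1) by taking $h_v=2\alpha y_v$ on $V$ and $\beta_{uv}=0$ off $E$. All estimates below are uniform over systems. The symbols $\mathbb P$ and $\mathbb E$ refer to the fields.

For finite $W$, let $\mu_W^+$ and $\mu_W^-$ be the Gibbs measures in $W$ with all outside values equal to $Q$ and to $1$, respectively. Let $Z_W^\pm$ be their partition functions, formed from the terms of $H$ that meet $W$. For $v\in W$, put

$$F_W=\ln\frac{Z_W^+}{Z_W^-},\qquad d_W(v)=\mu_W^+(x_v)-\mu_W^-(x_v)=\frac{\partial F_W}{\partial h_v}.$$

The Gibbs measures satisfy the FKG lattice condition. They increase stochastically with the boundary values and with the fields. In particular, $d_W(v)\ge0$, and $d_W(v)$ decreases as $W$ grows.

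### 2.2 The Markov chain

A step of the Gibbs sampler picks a uniform vertex and a uniform number in $[0,1)$. It gives the vertex the corresponding quantile of its conditional law. This update preserves the coordinatewise order [19]. We mostly use continuous time, in which each vertex is updated at rate one. The following bound is the cutwidth argument of [5].

**Lemma 2.1.** *Let $|W|\le N$. For all fields, boundary values and initial states, the chain in $W$ is within $Ce^{-N/2}$ of its stationary law $\pi$ in total variation at time $\exp(C\sqrt N)$.*

*Proof.* By recursive use of the planar separator theorem [13], order $W$ so that at most $C\sqrt N$ edges join any initial segment to the rest of $W$. Let $x,x'$ be independent samples from $\pi$. Let $x^i$ agree with $x'$ on the first $i$ vertices and with $x$ elsewhere. Then

$$\operatorname{Var}_\pi f\le N\sum_i E\big(f(x^i)-f(x^{i-1})\big)^2 .$$

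Exchanging the first $i-1$ coordinates of $x$ and $x'$ changes their joint probability by a factor at most $e^{C\sqrt N}$. Conditional probabilities of a given value at one vertex, under different conditionings, differ by a factor at most $C$. So the $i$th term is at most $e^{C\sqrt N}$ times the Dirichlet form of the update at the $i$th vertex. Hence the relaxation time is at most $e^{C\sqrt N}$.

With probability at least $1-Ne^{-N}$, every vertex is updated by time $N$. Given such a schedule, consider the last update of each vertex. The comparison of conditional probabilities shows that the law at time $N$ is at most $C^N\pi$. The claim follows from $L^2$ contraction. □

## 3 The Perfect Sampler

### 3.1 The monotone coupling from the past

The algorithm starts two chains at step $-1$, from the constant states $Q$ and $1$, and runs them to step $0$ with common randomness. If they agree, it outputs their state. Otherwise it doubles the starting time and repeats, reusing the randomness already drawn. The output has exactly the law $\pi_y$ [15].

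Let $X_t^+\ge X_t^-$ be the two chains run forward in continuous time, and let $t_{\rm coal}$ be their meeting time. The backward and forward coalescence step counts have the same law. Therefore, for each $y$,

$$E[\text{number of updates}]\le 8n\,E[t_{\rm coal}].\tag{2}$$

### 3.2 The disagreement percolation

We use Sheffield's cluster swapping [16], in the way it is used for the Ising model in [2]. Let $x,x'$ be independent Gibbs samples with the same fields and possibly different boundary values. Put $a=x-x'$. Independently *link* each edge $uv$ with probability

$$1-\exp\big(-2\beta_{uv}\max(a_ua_v,0)\big).$$

Along a linked path, $a$ is non-zero and has constant sign. With $b=x+x'$, the joint weight of an unlinked edge is

$$\exp\Big(-\tfrac12\beta_{uv}\big[(b_u-b_v)^2+(|a_u|+|a_v|)^2\big]\Big).$$

This does not depend on the signs of $a_u$ and $a_v$. Hence *exchanging $x$ and $x'$ on a linked cluster preserves the joint weight*.

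Let $A\subset W$. Write $Z(\xi,\zeta)$ for the partition function of $W\setminus A$ with values $\xi$ on $A$ and $\zeta$ outside $W$, including any edges from $A$ to $W^c$. Suppose that $x$ and $x'$ have boundary values $(\xi,\zeta)\ge(\xi',\zeta')$. Then

$$
\Pr(\text{no linked path from }A\text{ to }W^c)=\frac{Z(\xi',\zeta)\,Z(\xi,\zeta')}{Z(\xi,\zeta)\,Z(\xi',\zeta')}.\tag{3}
$$

To see this, exchange the clusters meeting $A$. This is a bijection onto all configurations with boundary values $(\xi',\zeta)$ and $(\xi,\zeta')$, because for those the signs of $a$ exclude such a path.

Let $P_W$ be the law of this construction when $x\sim\mu_W^+$ and $x'\sim\mu_W^-$. An edge is *open* if it is linked and $a>0$ at its ends, and *closed* otherwise. We write $\leftrightarrow$ for connection by an open path. The open edges are increasing functions of $x$, $-x'$ and independent uniform variables. The FKG inequality and the Markov property therefore give the following facts about increasing events of the open edges.

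* **(M1)** They are positively correlated under $P_W$.
* **(M2)** If $W'\subset W$, then $P_W(\mathcal E)\le P_{W'}(\mathcal E)$.
* **(M3)** If the sets $W_i\subset W$ are disjoint and non-adjacent, and $\mathcal E_i$ depends only on edges meeting $W_i$, then $P_W(\bigcap_i\mathcal E_i)\le\prod_iP_{W_i}(\mathcal E_i)$.

The *surface tension* between $A$ and $W^c$ is

$$T(A,W)=-\ln P_{W\setminus A}(A\not\leftrightarrow W^c).$$

It depends only on the fields in $W\setminus A$. Given $x$ and $x'$, edges are closed independently, each with probability at least $e^{-2\beta Q^2}$. So $T(A,W)$ is at most $C$ times the number of edges leaving $A$.

**Lemma 3.1.** *Let $v\in W$ and $A\subset W$.*

(a) *$P_W(v\leftrightarrow W^c)\le d_W(v)\le Q\,P_W(v\leftrightarrow W^c)$.*

(b) *Changing $h_v$ by $t$ multiplies $d_W(v)$ by at least $e^{-2Q|t|}$.*

(c) *The marginals of $\mu_W^\pm$ on $A$ have total variation distance at most $P_W(A\leftrightarrow W^c)$.*

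(d) *As the fields in $A$ vary, $F_W$ stays in an interval of length $T(A,W)$.*

*Proof.* Exchange the cluster of $v$ when it avoids $W^c$. This gives $d_W(v)=E_W[a_v;\,v\leftrightarrow W^c]$, which implies (a). Changing $h_v$ by $t$ multiplies $P_W$ by a density at least $e^{-2Q|t|}$, which gives (b). For (c), exchange all clusters meeting $A$ when they avoid $W^c$.

For (d), write $+$ and $-$ for the extreme boundary values. Then $e^{F_W}$ is a weighted average of the ratios $Z(\xi,+)/Z(\xi,-)$, which do not involve the fields in $A$. By (3), these ratios increase with $\xi$, and the largest is $e^{T(A,W)}$ times the smallest. □

The next lemma is a weighted form of the cut bound of [2]. It also allows some crossings to be forbidden in advance.

**Lemma 3.2.** *Let $\mathcal G$ be a decreasing event of the open edges, and let $w\ge0$ be vertex weights supported in $W\setminus A$. Suppose that on $\mathcal G$ every open path from $A$ to $W^c$ has weight at least $1$. Then*

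$$T(A,W)\le-\ln P_{W\setminus A}(\mathcal G)+C\sum_v w_v\,d_{W\setminus A}(v).$$

*Proof.* Work under $P_{W\setminus A}$. Let $\ell(v)$ be the least weight of an open path from $A$ to $v$, not counting $v$. For $u\in[0,1)$ put $K_u=\{v:\ell(v)\le u\}$. Call $v\in K_u$ *pending* if $\ell(v)+w_v>u$, and let $N_u$ be the number of pending vertices.

Every open edge leaving $K_u$ starts at a pending vertex. Changing the states of the edges from pending vertices to $K_u^c$ changes neither $K_u$ nor $\ell$ on $K_u$. So, given $x$, $x'$, this set of edges and the states of all other edges, they are all closed with probability at least $e^{-CN_u}$. If $K_u\subset W$, closing them separates $A$ from $W^c$. Since $K_u\subset W$ on $\mathcal G$,

$$e^{-T(A,W)}\ge E[e^{-CN_u};\,\mathcal G].$$

Average over $u$, and use Jensen's inequality together with $\int_0^1N_u\,du\le\sum_{v\leftrightarrow A}w_v$. This gives

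$$T(A,W)\le-\ln P(\mathcal G)+C\,E\Big[\sum_{v\leftrightarrow A}w_v\;\Big|\;\mathcal G\Big].$$

By (M1), removing the conditioning increases the last expectation. Now apply Lemma 3.1(a). □

### 3.3 Screening

We often draw the lattice in the plane with mesh $1/R$ and an arbitrary origin. A subset of the plane then stands for the vertices it contains. We write $B(z,r)$ and $\bar B(z,r)$ for open and closed discs. Statements "for large $R$" are uniform in the origin, the couplings and the fields.

Let $K$ be a compact subset of a bounded open set $W$. There are $\rho\le1$ and finitely many points $z_i$, depending only on $K$ and $W$, such that for large $R$

$$T(K,W)\le\sum_iT\big(\bar B(z_i,\rho),B(z_i,2\rho)\big).\tag{4}$$

Indeed, put $b=\operatorname{dist}(K,W^c)$ and $\rho=\min(1,b/8)$. Take a $\rho/2$-net of the points at distance $b/2$ from $K$. Every path from $K$ to $W^c$ crosses one of the resulting annuli, so (M1) and (M2) give (4). In particular, $T(K,W)=O(R)$.

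The next lemma is the only place where we use the convexity of the data term.

**Lemma 3.3.** *Let $K$ be a compact subset of a bounded open set $U$. For large $R$ and all finite $W,W'\supset U$, one can couple $x\sim\mu_W^+$ and $x'\sim\mu_{W'}^-$ so that $x\le x'+1$ on $K$ with probability at least $3/4$.*

*Proof.* Constants here may depend on $K$ and $U$. We first find fields $h'$ with $h\le h'\le h+2\alpha$ for which the boundary of $U$ has little influence on $K$. Let $K_j$ be the closed neighbourhood of $K$ of radius $j\operatorname{dist}(K,U^c)/7$.

Raise all fields in $K_5\setminus K_4$ by $t\in[0,2\alpha]$. By Lemma 3.1(d) and (4), $F_{U\setminus K_3}$ changes by at most $CR$. So for some $t$ its derivative $\sum_{v\in K_5\setminus K_4}d_{U\setminus K_3}(v)$ is at most $CR$. Fix this $t$. Lemma 3.2, with weights $C/R$ on $K_5\setminus K_4$, gives $T(K_3,U)\le C$.

Next raise the fields in $K_2\setminus K_1$ by $t'\in[0,2\alpha]$. This changes $F_U$ by at most $C$. So for some $t'$ we have $\sum_{v\in K_2\setminus K_1}d_U(v)\le C$. Call the resulting fields $h'$. A path from $K$ to $U^c$ has at least $cR$ vertices in $K_2\setminus K_1$. Hence, for $h'$, we have $P_U(K\leftrightarrow U^c)\le C/R\le1/4$.

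We claim that $\mu^-_{U,h'}$ is stochastically below the law of $x'+1$, where $x'\sim\mu^-_{U,h}$. Suppose that $x\le x'+1$ at the neighbours of $v$. Divide the conditional probability that $x'_v+1=j$ under $h$ by the conditional probability that $x_v=j$ under $h'$. For $2\le j\le Q$, the ratio is proportional to

$$\exp\Big(j\Big[2\alpha+h_v-h'_v+2\sum_u\beta_{uv}(x'_u+1-x_u)\Big]\Big),$$

which is nondecreasing in $j$. So the two Gibbs samplers can be coupled to preserve $x\le x'+1$, and the claim follows.

We now have

$$\mu^+_{W,h}\preceq\mu^+_{U,h'},\qquad \mu^-_{U,h'}\preceq\mu^-_{U,h}+1\preceq\mu^-_{W',h}+1 .$$

By Lemma 3.1(c), the measures $\mu^\pm_{U,h'}$ can be coupled to agree on $K$ with probability at least $3/4$. Compose these couplings. □

For $Q=2$, a circuit of disagreements acts as an extreme boundary condition, as used in [7]. We obtain the following substitute for general $Q$.

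**Lemma 3.4.** *Let $A\subset W'\subset W$, with $A$ compact and $W',W$ bounded and open. Let $K\subset W'\setminus A$ be compact. Say that $h$ screens if, with $P_W$-probability at least $1/2$, every lattice path from $A$ to $W'^c$ contains a vertex of $K$ at which $x>x'$. For large $R$, if two screening fields differ only in $A$, then their values of $F_W-F_{W'}$ differ by at most $3$.*

*Proof.* Take $x\sim\mu_W^+$ and $x''\sim\mu^+_{W'\setminus A}$ independently, and form their links. Condition on the values $\xi$ of $x$ on $A$ and $\zeta$ of $x$ outside $W'$. By (3), applied in $W'$, no linked path joins $A$ to $W'^c$ with probability

$$\frac{Z(\xi,+)\,Z(+,\zeta)}{Z(\xi,\zeta)\,Z(+,+)}.$$

The probability of $(\xi,\zeta)$ is $Z(\xi,\zeta)/Z_W^+$ times the weight of $\xi$ inside $A$ and the weight of $\zeta$ outside $W'$. After averaging, the probability of no such path is therefore $\lambda Z^+_{W'}/Z_W^+$, where $\lambda$ does not depend on the fields in $A$.

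By Lemma 3.3, couple $x''$ with $x'\sim\mu_W^-$, independently of $x$, so that $x''\le x'+1$ on $K$ with probability at least $3/4$. Suppose that $h$ screens. Then, with probability at least $1/4$, every path from $A$ to $W'^c$ has a vertex where $x\ge x'+1\ge x''$. But $x''>x$ along any linked path starting in $A$. Hence $\lambda Z^+_{W'}/Z^+_W\in[1/4,1]$.

For the minus boundary values, link $x'$ with an independent $x''\sim\mu^-_{W'\setminus A}$, coupled to $x$ so that $x\le x''+1$ on $K$. The same argument confines $Z^-_{W'}/Z^-_W$ within a factor $4$. Finally, $2\ln4<3$. □

## 4 The Surface Tension

On the lattice of mesh one, let

$$S(r)=\sup\ \mathbb E\,T\big(\bar B(z,r),B(z,2r)\big),$$

where the supremum is over all systems and all $z\in\mathbb R^2$. We know that $S(r)\le C(r+1)$. This section proves the following.

**Theorem 4.1.** $\sup_{r>0}S(r)<\infty$.

### 4.1 Vertex-independent noise

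The next two lemmas develop the idea of [4] that the fluctuations of $F_W$ control the disagreements.

Choose $a_v$ with $\mathbb P(h_v\le a_v)\ge p$ and $\mathbb P(h_v\ge a_v+2\alpha\varepsilon)\ge p$. Let $\chi_v$ be $(h_v-a_v)/(2\alpha\varepsilon)$ truncated to $[0,1]$. With a subscript $v$ denoting integration over $h_v$ alone, we have

$$\operatorname{Cov}_v(F_W,\chi_v)\ge c\,\mathbb E_v\,d_W(v).\tag{5}$$

To prove this, resample $h_v$. Twice the covariance is the mean product of the changes in $F_W$ and $\chi_v$, and this product is nonnegative. Whatever the old value was, $\chi_v$ changes by at least $1/2$ with probability at least $p$. In that case $h_v$ changes by at least $\alpha\varepsilon$, so $F_W$ changes by at least $c\,d_W(v)$ by Lemma 3.1(b).

**Lemma 4.2.** *Order $A\subset W$ linearly. For $v\in A$, let $f_v\ge0$ be a bounded function of the fields at the vertices of $A$ that precede $v$. Then*

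$$\mathbb E\sum_{v\in A}f_v\,d_W(v)\le C\Big(\sum_{v\in A}\mathbb Ef_v^2\Big)^{1/2}\,\mathbb E\,T(A,W).$$

*Proof.* The martingale sum $N=\sum_vf_v(\chi_v-\mathbb E\chi_v)$ has mean zero, and $\mathbb EN^2\le\sum_v\mathbb Ef_v^2$. By (5), the left side is at most $C\,\mathbb E[F_WN]$. The fields outside $A$ determine $T(A,W)$ and are independent of $N$. Conditioning on them, Lemma 3.1(d) gives $\mathbb E[F_WN]\le\mathbb E|N|\cdot\mathbb E\,T(A,W)$. □

**Lemma 4.3.** *Let $M,b\ge1$ and $\delta_M=e^{-M^2/2}/16$. Let $A\subset W$ with $|A|\ge M^2$, and obtain $\tilde h$ from $h$ by resampling the fields in $A$. If $\mathbb P(|F_W(h)-F_W(\tilde h)|>b)\le\delta_M$, then*

$$\mathbb P\Big(\sum_{v\in A}d_W(v)\le Cb\sqrt{|A|}/M\Big)\ge\delta_M .$$

*The constant $C$ does not depend on $M$.*

*Proof.* Put

$$N=|A|^{-1/2}\sum_{v\in A}(\chi_v-\mathbb E\chi_v),\qquad Y=|A|^{-1/2}\sum_{v\in A}d_W(v),$$

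both evaluated at $h$. For $u\in[0,M]$, let $\mathbb P_u$ be the law of $(h,\tilde h)$ tilted by $e^{uN}$. Under $\mathbb P_u$ the fields remain independent and spread, with $p/3$ in place of $p$. Hoeffding's lemma and the Cauchy–Schwarz inequality give, for every event $\mathcal E$,

$$\mathbb P_u(\mathcal E)\le e^{M^2/4}\,\mathbb P(\mathcal E)^{1/2}.\tag{6}$$

Let $D=F_W(h)-F_W(\tilde h)$, and let $\bar D$ be $D$ truncated to $[-2b,2b]$. If $|D|\le b$, a change in $D$ of size at least $c\,d_W(v)$ changes $\bar D$ by at least $\min(b,c\,d_W(v))\ge c'd_W(v)$. So the proof of (5) gives

$$\frac{d}{du}\mathbb E_u\bar D=\operatorname{Cov}_{\mathbb P_u}(\bar D,N)\ge c\,\mathbb E_u[Y;\,|D|\le b].$$

The integral of the left side over $[0,M]$ is at most $4b$. Hence $\mathbb E_u[Y;|D|\le b]\le Cb/M$ for some $u$. By (6), $\mathbb P_u(|D|>b)\le1/4$. Markov's inequality now gives $\mathbb P_u(Y\le4Cb/M)\ge1/2$. Apply (6) once more. □

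### 4.2 The scaling limit

**Tests.** Fix a countable dense set of unit vectors. A *type* is a pair $\tau=(\mathbf e,\kappa)$, with $\mathbf e$ in this set and $\kappa\in\{1/10,1/11,\dots\}$. For $k\ge3$, put $r_k=4^{-k}$. Let $[z]_k$ be the lower left corner of the half-open square of the grid $r_k^2\mathbb Z^2$ that contains $z$. These grids are nested.

The *test* $(\tau,k,z)$ has centre $[z]_k-2r_k\mathbf e$. It consists of the open disc of radius $r_k$ and a closed rectangle, both with this centre. The rectangle has length $r_k$ along $\mathbf e$ and width $\kappa r_k$. A curve *crosses* the test if a sub-arc joins the two short sides within the rectangle. We regard lattice paths as curves.

The disc lies in the slab

$$\{u:\ -3.1\,r_k<(u-z)\cdot\mathbf e<-0.9\,r_k\}.\tag{7}$$

So, for fixed $\tau$ and $z$, the discs of different levels $k$ are separated from each other, and all lie behind $z$ in the direction $\mathbf e$.

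Let $\gamma:[0,\infty)\to\mathbb R^2$ be 1-Lipschitz. Consider the open rectangle with centre $\gamma(\sigma)-2r_k\mathbf e$, length $2r_k$ along $\mathbf e$, and width $\kappa r_k/2$. We say that $(\gamma,\sigma)$ *follows $\tau$ at level $k$* if a sub-arc of $\gamma$ lies in this rectangle, and the $\mathbf e$-coordinates of its ends, measured from the centre, are below $-0.6r_k$ and above $0.6r_k$. This notion has three elementary properties.

* **(F1)** It is an open condition on $(\gamma,\sigma)$, for locally uniform convergence of curves.
* **(F2)** If it holds and $12r_k\le\kappa$, then $\gamma$ crosses the test $(\tau,k,z)$ whenever $|z-\gamma(\sigma)|\le r_k^2$.
* **(F3)** It holds at all large levels if $\sigma>0$, the derivative $\gamma'(\sigma)$ exists and is non-zero, and its direction is within $\kappa/20$ of $\mathbf e$.

**The limit.** For the rest of Section 4, suppose that $S$ is unbounded. Choose radii, centres and systems that nearly attain $\sup_{r\le i}S(r)$, for $i=1,2,\dots$, and rescale. We obtain a sequence of systems with mesh $1/R\to0$, and numbers $s\to\infty$, such that

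$$\mathbb E\,T\big(\bar B(0,1),B(0,2)\big)\ge s/2,\qquad S(r)\le s\quad\text{for all }r\le R .$$

All limits along this sequence are taken with respect to one fixed free ultrafilter. The word "eventually" refers to it.

For a compact set $K$ in a bounded open set $W$, define

$$\bar T(K,W)=\lim\ \mathbb E\,T(K,W)/s .$$

This is finite by (4). Apply Lemma 4.2 with $f_v=f(v)$, for continuous $f\ge0$ supported in $K$. It shows that the measures $(Rs)^{-1}\sum_v\mathbb E\,d_W(v)\,\delta_v$ converge vaguely in $W$ to a measure with a density $q_W$, and that

$$\|q_W\|_{L^2(\operatorname{int}K)}\le C\,\bar T(K,W).\tag{8}$$

If $W'\subset W$, then $q_W\le q_{W'}$ on $W'$.

Call a test of level $k$ with disc $\Delta$ *strong* if

$$P_\Delta(\text{no open path crosses it})\le\exp(-s\,r_k^5),$$

and *weak* otherwise. This depends only on the fields in $\Delta$. Define

$$\delta_k^\tau(z)=\lim\mathbb P\big((\tau,k,z)\text{ is weak}\big),\qquad J_\tau=\{z:\ \delta_k^\tau(z)\to0\text{ as }k\to\infty\}.$$

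### 4.3 At most one direction

**Proposition 4.4.** *Let $\tau=(\mathbf e,\kappa)$ and $\tau'=(\mathbf e',\kappa')$ satisfy $\kappa,\kappa'\le|\mathbf e\wedge\mathbf e'|/2000$, where $\wedge$ denotes the determinant. Then $J_\tau\cap J_{\tau'}$ has Lebesgue measure zero.*

*Proof.* Suppose not. Let $M$ be a large constant, chosen below in terms of $\mathbf e$ and $\mathbf e'$. Choose $\delta>0$ with $20\sqrt\delta\le\delta_M$. For some $k_1$, the set

$$J=\{z:\ \delta_k^\tau(z)\le\delta\text{ and }\delta_k^{\tau'}(z)\le\delta\text{ for all }k\ge k_1\}$$

has positive measure. Let $z$ be a density point of $J$.

Use the norm $\|u\|=\max(|u\wedge\mathbf e|,|u\wedge\mathbf e'|)$, whose balls are parallelograms. With $\ell_k=|\mathbf e\wedge\mathbf e'|\,r_k/1000$, put

$$B_k=\{\|u-z\|<9\ell_k\},\qquad I_k=\{\|u-z\|\le3\ell_k\},\qquad A_k=\{5\ell_k\le\|u-z\|\le7\ell_k\}.$$

Let $W_k=B_k\setminus I_k$ and $T_k=T(I_k,B_k)$. Since $B_k\subset I_{k-1}$, the annuli $W_k$ are disjoint. Also $B_{k-1}\subset B(z,r_k/10)$.

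*Step 1: circuits at every small scale.* Consider nine lines. Eight are parallel to $\mathbf e$ or $\mathbf e'$ and lie at distance $4\ell_k$ or $8\ell_k$ from $z$. The ninth passes through $z$ and is parallel to $\mathbf e$.

For large $k$, every disc of radius $\ell_k/8$ centred in $B(z,3r_k)$ meets $J$. So for each line we can choose a test of level $k$, of the corresponding type and based at a point of $J$, whose centre is within $\ell_k/4$ of the projection of $z$ onto the line. Its rectangle stays within $\ell_k/2$ of the line and extends beyond $B_{k-1}$ at both ends. Its disc contains $B_{k-1}$.

Call $h$ *good* if all nine tests are strong. Eventually this has probability at least $1-10\delta$. A crossing of the ninth test joins $I_k$ to $B_k^c$. By (M2),

$$T_k\ge s\,r_k^5\qquad\text{for good }h.\tag{9}$$

Open crossings of the other eight tests contain two open circuits around $z$, one in each of the shells

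$$\big|\,\|u-z\|-4\ell_k\big|\le\ell_k/2,\qquad \big|\,\|u-z\|-8\ell_k\big|\le\ell_k/2 .$$

These circuits separate $A_k$ from $W_k^c$. For good $h$, (M2) shows that they exist with $P_{B_{k-1}}$-probability at least $1-8\exp(-sr_k^5)$, which eventually exceeds $1/2$. Apply Lemma 3.4 to $A_k\subset W_k\subset B_{k-1}$, and Lemma 3.1(d) to $F_{B_{k-1}}$. For good fields $h,\tilde h$ that differ only in $A_k$, we get

$$|F_{W_k}(h)-F_{W_k}(\tilde h)|\le T_{k-1}(h)+3 .\tag{10}$$

*Step 2: contraction of quantiles.* Let $m_k$ be the least $m$ with $\mathbb P(T_k\le sm)\ge\sqrt\delta$. By Markov's inequality, $\lim m_k<\infty$. Since $10\delta<\sqrt\delta$, (9) gives $\lim m_k\ge r_k^5$ for all large $k$.

Let $\tilde h$ be $h$ with the fields in $A_k$ resampled, and put $b=s\,m_{k-1}+3$. The left side of (10) involves only fields in $W_k$, so it is independent of $T_{k-1}$. If it exceeds $b$ while $T_{k-1}\le s\,m_{k-1}$, then $h$ or $\tilde h$ is not good. Hence

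$$\mathbb P\big(|F_{W_k}(h)-F_{W_k}(\tilde h)|>b\big)\le20\delta/\sqrt\delta\le\delta_M .$$

Every path across $W_k$ has at least $\ell_kR$ vertices in $A_k$. So Lemma 3.2 gives

$$T_k\le C_1|A_k|^{-1/2}\sum_{v\in A_k}d_{W_k}(v),$$

where $|A_k|$ counts vertices, and $C_1$ may depend on $\mathbf e,\mathbf e'$ but not on $k$ or $M$. By Lemma 4.3, $T_k\le CC_1b/M$ with probability at least $\delta_M>\sqrt\delta$. Therefore

$$\lim m_k\le\frac{CC_1}{M}\,\lim m_{k-1}\qquad\text{for all large }k .$$

Taking $M\ge4^6CC_1$ contradicts $\lim m_k\ge4^{-5k}$. □

Call a unit vector $\mathbf u$ *admissible at $z$* if $z\in J_\tau$ for every type $\tau=(\mathbf e,\kappa)$ with $|\mathbf u-\mathbf e|<\kappa/20$. Let $\mathcal L(z)$ be the linear span of the admissible vectors. There are countably many types, so Proposition 4.4 gives

$$\dim\mathcal L(z)\le1\qquad\text{for almost every }z.\tag{11}$$

### 4.4 Flows

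**Proposition 4.5.** *Let $K,K'$ be compact and $W',W$ bounded and open, with $K\subset\operatorname{int}K'$, $K'\subset W'$ and $\overline{W'}\subset W$. Put $O=W'\setminus K'$. There are a vector field $\theta\in L^2(O;\mathbb R^2)$ and a number $m\ge\bar T(K,W)/2$ with the following properties.*

(i) *$|\theta|\le C\,q_{W\setminus K}$ almost everywhere, where $C$ does not depend on the sets.*

(ii) *If $\varphi$ is smooth, equals a constant $\varphi_0$ near $K'$, and equals a constant $\varphi_1$ near $W'^c$, then $\int_O\theta\cdot\nabla\varphi=m(\varphi_1-\varphi_0)$.*

(iii) *$\theta(z)\in\mathcal L(z)$ for almost every $z\in O$.*

*Proof.* Write $U=W\setminus K$ and $\bar T=\bar T(K,W)$. We may assume $\bar T>0$.

*Step 1: a flow that crosses no weak test.* Enumerate the types as $\tau_1,\tau_2,\dots$. Consider the family of tests $(\tau_j,k,z)$ with $z\in\bar O$ and $k\ge\max(j,k_0)$. It has at most $C_Ok\,r_k^{-4}$ distinct tests of level $k$. Choose $k_0$ so large that the sum of $r_k^5$ over the family is at most $\bar T/2$, and that $\bar O$ and all the discs lie in a compact set $A\subset U$.

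Fix the fields. Let $\mathcal G$ be the event that no open path crosses a weak test of the family. By (M1) and (M2),

$$-\ln P_U(\mathcal G)\le s\bar T/2 .$$

Let $\Gamma_h$ be the set of self-avoiding lattice paths from $K'$ to $W'^c$ whose interior vertices lie in $O$ and which cross no weak test of the family. On $\mathcal G$, every open path from $K$ to $W^c$ contains a member of $\Gamma_h$. By Lemma 3.2, any weights $w\ge0$ on $O$ that give each member of $\Gamma_h$ weight at least $1$ satisfy

$$C\sum_vw_v\,d_U(v)\ge T(K,W)-s\bar T/2 .$$

Linear programming duality gives a measure $\eta_h$ on $\Gamma_h$, which can be chosen measurably in $h$, such that

$$\eta_h(\Gamma_h)\ge T(K,W)-s\bar T/2,\qquad \eta_h\{\gamma:\ v\in\gamma\}\le C\,d_U(v)\quad(v\in O).\tag{12}$$

*Step 2: passage to the limit.* Parametrize each path by Euclidean arc length, and keep it constant after its end. By (12) and Lemma 4.2, the integral of the length under $\mathbb E\eta_h/s$ stays bounded. Lengths are at least $\operatorname{dist}(K',W'^c)$, so the total mass also stays bounded.

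The 1-Lipschitz curves in a fixed compact set form a compact metric space. Hence $\mathbb E\eta_h/s$ has a weak limit $\eta$, of total mass $m\ge\bar T/2$. By the length bound, $\eta$-almost every curve starts in $K'$ and, after a finite time, is constant at a point of $W'^c$.

For nonnegative $g\in C_c(O)$, lower semicontinuity and (12) give

$$\iint g(\gamma(\sigma))\,d\sigma\,\eta(d\gamma)\le C\int g\,q_U .$$

We can therefore define $\theta$ by

$$\int g\,\theta=\iint g(\gamma(\sigma))\,\gamma'(\sigma)\,d\sigma\,\eta(d\gamma),\qquad g\in C_c(O).$$

Then (i) holds, and $\theta\in L^2(O)$ by (8). Integrating the derivative of $\varphi(\gamma(\sigma))$ along each curve gives (ii).

*Step 3: the direction of the flow.* Fix a type $\tau=\tau_j=(\mathbf e,\kappa)$. Fix levels $k_2\ge k_1\ge\max(j,k_0)$ with $12r_{k_1}\le\kappa$, and a nonnegative $g\in C_c(O)$. Let $\bar g(v)$ be the maximum of $g$ within distance $1/R$ of $v$. Put

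$$f_v=\bar g(v)\,\mathbf 1\{\text{the tests }(\tau,k,v),\ k_1\le k\le k_2,\text{ are all strong}\}.$$

Order the vertices of $A$ by increasing $v\cdot\mathbf e$. By (7), $f_v$ depends only on fields that precede $v$, and the tests in its definition are independent. Hence

$$\lim R^{-2}\sum_v\mathbb Ef_v^2=\int g^2\prod_{k=k_1}^{k_2}(1-\delta_k^\tau).$$

Suppose that $\gamma\in\Gamma_h$, that $g(\gamma(\sigma))>0$, and that $(\gamma,\sigma)$ follows $\tau$ at levels $k_1,\dots,k_2$. Let $v$ be the vertex visited at the time nearest to $\sigma$. For large $R$, (F2) shows that $\gamma$ crosses the tests $(\tau,k,v)$ at these levels. They are therefore strong, and $g(\gamma(\sigma))\le f_v$.

Each vertex accounts for a time at most $1/R$. By (F1) and lower semicontinuity, followed by (12) and Lemma 4.2,

$$
\begin{aligned}
&\iint g(\gamma(\sigma))\,\mathbf 1\{(\gamma,\sigma)\text{ follows }\tau\text{ at levels }k_1,\dots,k_2\}\,d\sigma\,\eta(d\gamma)\\
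&\qquad\le\lim\frac{C}{Rs}\,\mathbb E\sum_vf_v\,d_U(v)\ \le\ C\,\bar T(A,U)\Big(\int g^2\prod_{k=k_1}^{k_2}(1-\delta_k^\tau)\Big)^{1/2}.
\end{aligned}
$$

Let $k_2\to\infty$. The resulting inequality extends by approximation to bounded Borel $g\ge0$. Take $g=\mathbf 1_{O\setminus J_\tau}$. The infinite product vanishes outside $J_\tau$. So the pairs $(\gamma,\sigma)$ with $\gamma(\sigma)\in O\setminus J_\tau$ that follow $\tau$ at all levels $k\ge k_1$ form a null set.

Take the union over $\tau$ and $k_1$. By (F3), $\gamma'(\sigma)\in\mathcal L(\gamma(\sigma))$ for almost every pair with $\gamma(\sigma)\in O$. Disintegrating with respect to $\gamma(\sigma)$ shows that $\theta(z)$ is a multiple of an average of vectors in $\mathcal L(z)$. This proves (iii). □

### 4.5 Proof of Theorem 4.1

Apply Proposition 4.5 with $K=\bar B(0,1)$, $K'=\bar B(0,1.2)$, $W'=B(0,1.8)$ and $W=B(0,2)$. We obtain a field $\theta$ with $m\ge1/4$.

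Consider the fields $\lambda\theta$, with $\lambda:O\to[0,1]$ measurable, that satisfy (ii) with this $m$. They form a closed convex subset of $L^2$. Replace $\theta$ by the element of least norm. It is non-zero and still satisfies (i)–(iii). Choose concentric open discs $D_1\Subset D_2\Subset D\Subset O$ such that

$$N=\{z\in D_1:\ \theta(z)\ne0\}$$

has positive measure. By (ii), $\theta$ is divergence-free in $O$. So $\theta=\nabla^\perp\psi$ in $D$ for some $\psi\in H^1(D)$.

*Step 1: $\psi$ is continuous.* This is the classical Courant–Lebesgue argument. Suppose that $\psi\le b$ on the boundary of a disc $D'\Subset D$. Replacing $\psi$ by $\min(\psi,b)$ in $D'$ preserves (ii), and multiplies $\theta$ by an indicator function. Minimality forces $\psi\le b$ in $D'$. The same holds for lower bounds.

By the Cauchy–Schwarz inequality, for each centre in $D$ and small $\rho$, some circle of radius between $\rho$ and $\sqrt\rho$ carries an oscillation of $\psi$ at most $C\|\theta\|_2/\sqrt{\ln(1/\rho)}$. The same bound then holds inside that circle. Hence $\psi$ has a continuous version.

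*Step 2: strips between streamlines have bounded total tension.* Fix $\omega\in C_c^\infty(D_2)$ equal to $1$ near $\bar D_1$. For $a>0$ and $j\in\mathbb Z$, let

$$K_j=\{z\in\bar D_1:\ |\psi(z)-ja|\le a\}.$$

The interiors of these compact sets cover $D_1$. Let $g_j:\mathbb R\to[0,1]$ be smooth, equal to $1$ within $2a$ of $ja$, and equal to $0$ beyond distance $3a$ from $ja$.

Let $\psi_\rho$ be mollifications of $\psi$. They converge uniformly and in $H^1$ on $D_2$. For small $\rho$, the functions $\varphi_\rho=\omega\,g_j(\psi_\rho)$ equal $1$ on a fixed neighbourhood of $K_j$, and vanish outside $\operatorname{supp}\omega$. Apply Proposition 4.5 to the pair $(K_j,D_2)$, with intermediate sets that do not depend on $\rho$. It gives a field $\theta_j$ with

$$\bar T(K_j,D_2)\le2\Big|\int\theta_j\cdot\nabla\varphi_\rho\Big|$$

for all small $\rho$. By (iii) and (11), $\theta_j$ and $\theta$ are parallel almost everywhere. Thus $\theta_j\cdot\nabla\psi=0$. Letting $\rho\to0$, we obtain

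$$\bar T(K_j,D_2)\le2\int g_j(\psi)\,|\theta_j|\,|\nabla\omega|\le C\int g_j(\psi)\,q_{D_2\setminus\bar D_1}\,|\nabla\omega| .$$

The last step uses (i) and the monotonicity of $q$ in the domain. We have $\sum_jg_j\le7$, and $\nabla\omega$ has compact support in $D_2\setminus\bar D_1$. Hence $\sum_j\bar T(K_j,D_2)\le C_2$ for a finite $C_2$ that does not depend on $a$.

*Step 3: the contradiction.* By (i), monotonicity and (8),

$$0<\int_N|\theta|\le C\int_Nq_{D_2}\le C\sum_j|N\cap K_j|^{1/2}\,\bar T(K_j,D_2)\le CC_2\max_j|N\cap K_j|^{1/2},$$

where $|N\cap K_j|$ is Lebesgue measure. The gradient of an $H^1$ function vanishes almost everywhere on each of its level sets. So the image under $\psi$ of Lebesgue measure on $N$ has no atoms. The right side therefore tends to zero as $a\to0$. This contradiction proves Theorem 4.1. □

## 5 Expected Running Time

### 5.1 The boundary influence

As in [2, 7], the last step rests on the roughness of disagreement paths. Those papers use the theorem of Aizenman and Burchard [1]. We need only that limiting paths are not rectifiable, which follows from the nowhere-differentiability argument of [8].

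On the lattice of mesh one, let

$$a(R)=\sup\ \mathbb E\,P_{B(z,4R)}\big(B(z,R)\leftrightarrow B(z,4R)^c\big),$$

where the supremum is over systems and centres.

**Lemma 5.1.** *$a(R)\to0$ as $R\to\infty$.*

*Proof.* Suppose that these crossing probabilities stay bounded below along a sequence of systems and centres with $R\to\infty$. Rescale by $R$, and work under $\mathbb EP_{B(0,4)}$.

By Lemmas 3.1(a) and 4.2, (4) and Theorem 4.1, the expected number of vertices of $\bar B(0,3)$ connected to $B(0,4)^c$ is at most $CR$. So there is a constant $L$ such that, with probability bounded below, some open path of Euclidean length at most $L$ runs from $B(0,1)$ to its first exit from $B(0,2)$. Select one such path and take a weak limit of its sub-probability law. We get a non-zero measure on non-constant 1-Lipschitz curves in $\bar B(0,2)$.

Let $S_*=\sup_rS(r)$. By Jensen's inequality, an annulus of ratio two with extreme boundary values is crossed with averaged probability at most $1-e^{-S_*}$. Choose $m\ge1$ with $(1-e^{-S_*})^m\le4^{-5}$, and put $\kappa=1/(10m)$.

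Fix a type $\tau=(\mathbf e,\kappa)$, and levels $k_1\le k_2$ with $12r_{k_1}\le\kappa$. A path crossing a test of level $k$ crosses $m$ separated annuli inside the test disc. These have radii $\kappa r_k$ and $2\kappa r_k$, with centres spaced $5\kappa r_k$ apart on the axis of the rectangle. By (M3), (7) and the independence of the fields, for large $R$ and any $z\in B(0,3)$, all tests $(\tau,k,z)$ with $k_1\le k\le k_2$ have open crossings with probability at most $4^{-5(k_2-k_1)}$.

The point $[z]_{k_2}$ determines these tests and has at most $C4^{4k_2}$ values. By (F1) and (F2), the limiting measure gives mass at most $C4^{5k_1-k_2}$ to the curves that, at some time, follow $\tau$ at levels $k_1,\dots,k_2$.

Let $k_2\to\infty$, and take the union over $k_1$ and $\mathbf e$. By (F3), almost every limiting curve has no point with a non-zero derivative. This is impossible for a non-constant Lipschitz curve. □

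*Proof of Theorem 1.2.* Fix $R\ge2$ with $8\,a(R)^{1/81}\le1/2$, and tile the plane by squares of side $R$. We may assume $L\ge7R$. Put $m=\lfloor L/R\rfloor-6$.

An open path from $v$ to $\Lambda_L(v)^c$ visits a chain of $m$ distinct squares, starting with that of $v$, in which consecutive squares touch. There are at most $8^m$ such chains. The discs of radius $4R$ about their centres lie in $\Lambda_L(v)$. In each chain, at least $m/81$ centres are at mutual distance at least $9R$. By (M3), the independence of the fields and Lemma 3.1(a),

$$\mathbb E\,d_{\Lambda_L(v)}(v)\le Q\,8^m\,a(R)^{m/81}\le Q\,2^{-m}.$$

This holds for every system. □

### 5.2 The coalescence time

For fixed fields, put $\rho(t)=\max_{v\in V}E[X_t^+(v)-X_t^-(v)]$. Vertices outside $V$ have zero couplings, so intersecting a set $W$ with $V$ does not change $d_W(v)$ for $v\in V$. The following recursion is due to Martinelli and Olivieri [14].

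**Proposition 5.2.** *For all $t>0$ and $L\ge1$,*

$$\rho(2t)\le9L^2\rho(t)^2+\max_{v\in V}d_{\Lambda_L(v)}(v).$$

*Proof.* Fix $v$ and let $\Lambda=\Lambda_L(v)\cap V$. Run a stationary chain $X_t$ with the same randomness, so that $X^-_t\le X_t\le X^+_t$.

The extreme chains disagree somewhere in $\Lambda$ at time $t$ with probability at most $9L^2\rho(t)$. Restarting them from the extreme states shows that this event contributes at most $9L^2\rho(t)^2$.

Otherwise both equal $X_t$ on $\Lambda$. At time $2t$ they then lie between the chains $Y^-\le Y^+$, started from $X_t$ and run in $\Lambda$ with the extreme boundary values. The law of $X_t$ on $\Lambda$ lies between $\mu_\Lambda^-$ and $\mu_\Lambda^+$. By monotonicity, $E[Y^+(v)-Y^-(v)]\le d_\Lambda(v)$. □

To start the recursion, we surround each vertex by a region of small volume adapted to the fields. Coarse-graining of this kind is also used in [9].

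**Proposition 5.3.** *For large $L$, with probability at least $1-ne^{-cL}$ over the fields, we have $\rho(t_L)\le1/(36L^2)$, where $t_L=\exp(C\sqrt{L\ln L})$.*

*Proof.* Tile $\mathbb Z^2$ by square cells of side $\ell=\lceil C_3\ln L\rceil$. For a cell $b$, let $b^*$ be its union with the eight neighbouring cells. Call $b$ *bad* if

$$P_{b^*}\big(b\leftrightarrow(b^*)^c\big)>L^{-5}.$$

By Theorem 1.2 for systems and Markov's inequality, a cell is bad with probability at most $e^{-c\ell}$, provided $C_3$ is large. Cells with disjoint sets $b^*$ are bad independently.

For $v\in V$, let $\mathcal C_v$ consist of the cell of $v$ and all bad cells joined to it through neighbouring bad cells. Put $m=\lceil L/\ell\rceil$. There are at most $C^m$ connected sets of $m+1$ cells containing a given cell. Among any $m$ cells, at least $m/9$ have disjoint sets $b^*$. Hence, for large $L$,

$$\mathbb P(|\mathcal C_v|>m)\le C^me^{-c\ell m/9}\le e^{-c'L}.$$

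Suppose that $|\mathcal C_v|\le m$. Let $W_v$ be the union of the cells within two steps of $\mathcal C_v$. Then $|W_v|\le25m\ell^2\le CL\ln L$. An open path from $v$ to $W_v^c$ visits a cell $b\notin\mathcal C_v$ that neighbours $\mathcal C_v$, and then leaves $b^*\subset W_v$. Such a cell is not bad. By (M2) and Lemma 3.1(a),

$$d_{W_v}(v)\le8QmL^{-5}.$$

The chains $X^\pm$ lie between the chains run in $W_v$ with extreme initial and boundary values. Lemma 2.1, with $N=CL\ln L$, gives

$$E[X^+_{t_L}(v)-X^-_{t_L}(v)]\le8QmL^{-5}+Ce^{-N/2}\le\frac1{36L^2}.$$

A union bound over $v$ finishes the proof. □

*Proof of Theorem 1.1.* Let $L\ge L_0=\lceil C_4\ln n\rceil$, with $C_4$ large. By Theorem 1.2, Markov's inequality and Proposition 5.3, outside an event of probability at most $Cne^{-cL}$ we have

$$\max_{v\in V}d_{\Lambda_L(v)}(v)\le e^{-cL},\qquad\rho(t_L)\le\frac1{36L^2}.$$

For such fields, put $u_j=18L^2\rho(2^jt_L)$. Then $u_0\le1/2$, and Proposition 5.2 gives

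$$u_{j+1}\le\max\big(u_j^2,\ 36L^2e^{-cL}\big).$$

By induction, $u_j\le\max(2^{-2^j},36L^2e^{-cL})$. Choose $j$ with $L\le2^j<2L$. The chains have not met by time $2^jt_L$ with probability at most $nu_j$.

Averaging over the fields, and decreasing $c$, we obtain for $C_4$ large enough

$$\Pr(t_{\rm coal}>2Lt_L)\le Cne^{-cL}\le e^{-cL/2}\qquad\text{for all }L\ge L_0 .$$

Therefore the expectation of $t_{\rm coal}$, over both the fields and the chain, is at most

$$2L_0t_{L_0}+\sum_{L\ge L_0}2(L+1)\,t_{L+1}\,e^{-cL/2}\le\exp\big(C\sqrt{\ln n\,\ln\ln n}\big).$$

The theorem follows from (2). □
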